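# A Short Proof of the Classification of Real Matrix \*-Algebras

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

A semidefinite program whose data lie in a matrix algebra closed under transposition can be split into smaller blocks by one orthogonal change of basis ([2, 9, 10, 12], etc.). Kojima, Kojima and Hara determined which blocks occur in the main result of their paper [9], Theorem 5.4. This paper gives a short, self-contained proof of all three parts of that theorem.

Let $\mathcal M_n(\mathbb K)$ be the real algebra of $n\times n$ matrices over $\mathbb K$, where $\mathbb K$ is $\mathbb R$, $\mathbb C$ or the quaternions $\mathbb H$. As in [9], a subset $\mathcal T$ of $\mathcal M_n(\mathbb R)$ is a *\*-subalgebra* if

(i) $\mathcal T$ contains $I$ and is closed under multiplication,

(ii) $\mathcal T$ is a real linear subspace,

(iii) $A^T\in\mathcal T$ whenever $A\in\mathcal T$.

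The theorem says that, in a suitable orthonormal basis, such a $\mathcal T$ is a direct sum of algebras $\mathcal M_k(\mathbb K)$, each written in real form and repeated along the diagonal. A proof has to

(a) split $\mathcal T$ into full matrix algebras over smaller coefficient algebras by an *orthogonal* transformation, and

(b) identify the coefficient algebras with $\mathbb R$, $\mathbb C$ or $\mathbb H$, together with their multiplicities.

The proof in [9] quotes Wedderburn's theorem, Schur's lemma and the uniqueness of irreducible representations. It then turns similarities into orthogonal similarities, and groups the irreducible blocks by means of ideals. Murota, Kanno, Kojima and Kojima [12] and Maehara and Murota [10] compute the decomposition from eigenvalue problems. In the general case they use the Schur decomposition and its skew-Hamiltonian variant.

The simplest earlier proofs that we know treat complex \*-algebras, where the issue (b) is trivial. They are those of Bachoc, Gijswijt, Schrijver and Vallentin [2, Section 2.5] and of Mestoudjian and Arrighi [11]; see also Schrijver [14], and Brešar [4] for the analogue in ring theory. The proofs in [2, 11] settle the issue (a) in five steps:

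1. Decompose $I$ into minimal projections $E_1,\dots,E_p$.
2. Show that each nonzero block $E_iAE_j$ is a multiple of a unitary map between spaces of equal dimension.
3. Show that $E_i\mathcal TE_j\ne\{O\}$ defines an equivalence relation.
4. Split $\mathcal T$ along the equivalence classes.
5. Change the basis again within each class, to make the blocks compatible.

We replace these steps by a single Gram–Schmidt argument, run on matrices instead of vectors. Let $QQ^T$ be *one* minimal projection of $\mathcal T$, with $Q^TQ=I$. Then $X^TX$ is a scalar matrix for every $X\in\mathcal TQ$, so a nonzero $X$ can be normalized just as a vector can. A maximal orthonormal family in $\mathcal TQ$ splits off a simple summand, and its columns are already a basis in which that summand is a full matrix algebra. No two minimal projections are ever compared, so the steps 2, 3 and 5 disappear. The relation that makes $X^TX$ scalar also settles the issue (b). The only theorem we quote is the spectral theorem for real symmetric matrices.

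The ingredients have earlier sources.

- Compression by a minimal projection is classical. See Ambrose [1], Ingelstam [8] for real algebras, and [11].
- The left ideal of one minimal idempotent underlies short proofs of Wedderburn's theorem, such as Nicholson's [13].
- Orthonormal bases normalized by a minimal projection occur in the theory of Hilbert modules. See Cabrera, Martínez and Rodríguez [7] and Bakić and Guljaš [3].
- The anticommutation argument in Lemma 3.3 is the usual last step in elementary proofs of Frobenius' theorem [5, 6].

The contribution here is their arrangement, in particular Lemma 3.2, which obtains the summand and its orthonormal basis in one construction.

Section 2 fixes the notation. Section 3 states and proves the theorem.

## 2. Notation and the Real Form of $\mathcal M_k(\mathbb K)$.

Let $\mathcal T$ be a \*-subalgebra of $\mathcal M_n(\mathbb R)$. We write $\mathcal T^h$ and $\mathcal T^{skew}$ for the sets of its symmetric and skew-symmetric elements. We call $\mathcal T$ *irreducible* if $\{0\}$ and $\mathbb R^n$ are its only invariant subspaces, and *simple* if $\{O\}$ and $\mathcal T$ are its only two-sided ideals. (The definition of an ideal printed in [9] mentions only left multiplication. Two-sided ideals are meant, since the example there treats a copy of $\mathcal M_n(\mathbb R)$ as simple. Otherwise the assertion (A) below would fail for $\mathcal M_2(\mathbb R)$.)

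Let $d=\dim_{\mathbb R}\mathbb K$. The representation $\tilde\rho$ of [9] is given on $\mathbb R$, $\mathbb C$ and $\mathbb H$, respectively, by $\tilde\rho(v)=v$,

$$
\tilde\rho(v+\mathbf iw)=\begin{pmatrix}v&w\\-w&v\end{pmatrix},\qquad
\tilde\rho(v+\mathbf iw+\mathbf jx+\mathbf ky)=\begin{pmatrix}v&-w&-x&-y\\w&v&-y&x\\x&y&v&-w\\y&-x&w&v\end{pmatrix}.
$$

Thus $\tilde\rho(h)$ is the matrix of the map $z\mapsto hz$ on $\mathbb K$ in the orthonormal basis

$$
(1),\qquad (1,-\mathbf i)\qquad\text{or}\qquad(1,\mathbf i,\mathbf j,\mathbf k), \tag{1}
$$

and $\tilde\rho(\bar h)=\tilde\rho(h)^T$. For $B\in\mathcal M_k(\mathbb K)$, we apply $\tilde\rho$ entrywise. Then $\tilde\rho(B)$ is the real matrix of $z\mapsto Bz$ on $\mathbb K^k$. Hence $\tilde\rho(\mathcal M_k(\mathbb K))$ is a \*-subalgebra of $\mathcal M_{dk}(\mathbb R)$ isomorphic to $\mathcal M_k(\mathbb K)$.

For \*-subalgebras $\mathcal D$ and $\mathcal D'$, let

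$$
\begin{aligned}
\mathcal D\oplus\mathcal D'&=\{\operatorname{diag}(B,B'):B\in\mathcal D,\ B'\in\mathcal D'\},\\
\mathcal D^{(m)}&=\{\operatorname{diag}(B,\dots,B):B\in\mathcal D\}\quad(m\text{ equal blocks}),\\
\mathcal M_k(\mathcal D)&=\{(B_{pq})_{p,q=1}^k:\text{every block }B_{pq}\in\mathcal D\}.
\end{aligned}
$$

We write $\mathcal T\sim\mathcal T'$ if $P^T\mathcal TP=\mathcal T'$ for some orthogonal matrix $P$. This relation preserves simplicity and irreducibility. Block diagonal choices of $P$ show that it is compatible with $\oplus$ and with $\mathcal M_k(\cdot)$. Finally,

$$
\mathcal M_k\big(\tilde\rho(\mathbb K)^{(m)}\big)\sim\tilde\rho(\mathcal M_k(\mathbb K))^{(m)}. \tag{2}
$$

Indeed, the coordinates on the left are indexed lexicographically by $(p,s,a)$ with $p\le k$, $s\le m$ and $a\le d$. Listing them by $(s,p,a)$ gives the right side.

## 3. Classification of \*-Subalgebras of $\mathcal M_n(\mathbb R)$.

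**Theorem 3.1** (Theorem 5.4 of [9]). *Let $\mathcal T$ be a \*-subalgebra of $\mathcal M_n(\mathbb R)$.*

*(A) $\mathcal T\sim\mathcal T_1\oplus\cdots\oplus\mathcal T_\ell$ for some simple \*-subalgebras $\mathcal T_1,\dots,\mathcal T_\ell$.*

*(B) If $\mathcal T$ is simple, then $\mathcal T\sim(\mathcal T')^{(m)}$ for some irreducible \*-subalgebra $\mathcal T'$ and some $m\ge1$.*

*(C) If $\mathcal T$ is irreducible, then $\mathcal T\sim\tilde\rho(\mathcal M)$, where $\mathcal M$ is $\mathcal M_n(\mathbb R)$, $\mathcal M_{n/2}(\mathbb C)$ or $\mathcal M_{n/4}(\mathbb H)$.*

The first two lemmas settle the issues (a) and (b). The third records two standard properties of the resulting blocks.

**Lemma 3.2.** *Let $\mathcal T$ be a \*-subalgebra of $\mathcal M_n(\mathbb R)$. There are $k,r\ge1$ and a \*-subalgebra $\mathcal D$ of $\mathcal M_r(\mathbb R)$ with $\mathcal D^h=\mathbb RI$ such that*

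$$
\mathcal T\sim\mathcal M_k(\mathcal D)\qquad\text{or}\qquad\mathcal T\sim\mathcal M_k(\mathcal D)\oplus\tilde{\mathcal T},
$$

*where $\tilde{\mathcal T}$ is a \*-subalgebra of $\mathcal M_{n-kr}(\mathbb R)$.*

*Proof:* (i) Choose an $n\times r$ matrix $Q$ with

$$
Q^TQ=I,\qquad QQ^T\in\mathcal T
$$

and with $r\ge1$ as small as possible. The matrix $Q=I$ is a candidate. Since $QQ^T\in\mathcal T$, the set $\mathcal D=Q^T\mathcal TQ$ is a \*-subalgebra of $\mathcal M_r(\mathbb R)$, and $Q\mathcal DQ^T\subset\mathcal T$.

Let $S\in\mathcal D^h$, and let the columns of $F$ be an orthonormal basis of an eigenspace of $S$. The projection $FF^T$ is a polynomial in $S$, so it lies in $\mathcal D$. Hence $QF$ is also a candidate. By minimality $F$ has $r$ columns, so $S$ is scalar. Thus $\mathcal D^h=\mathbb RI$.

(ii) Let $\mathcal L=\mathcal TQ$. From $Q^T\mathcal TQ=\mathcal D$ and $Q\mathcal DQ^T\subset\mathcal T$ we get

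$$
X^TY\in\mathcal D\quad\text{and}\quad X\mathcal DY^T\subset\mathcal T\qquad\text{for all }X,Y\in\mathcal L. \tag{3}
$$

Choose $Q_1,\dots,Q_k\in\mathcal L$ such that $W=(Q_1,\dots,Q_k)$ has orthonormal columns, with $k$ as large as possible. Here $1\le k\le n/r$, since $W=Q$ is allowed. By (3), the projection $E=WW^T=\sum_pQ_pQ_p^T$ lies in $\mathcal T$.

For $A\in\mathcal T$ and $p\le k$, consider the Gram–Schmidt residual

$$
X=(I-E)AQ_p\in\mathcal L.
$$

It satisfies $W^TX=O$. Also $X^TX\in\mathcal D^h$ by (3), so $X^TX=\lambda I$. If $X\neq O$, then $\lambda>0$ and $(W,X/\sqrt\lambda)$ contradicts the maximality of $k$. Hence $X=O$, and therefore $(I-E)AE=O$. Applying this to $A^T$ as well, we obtain

$$
AE=EAE=EA\qquad\text{for all }A\in\mathcal T. \tag{4}
$$

(iii) We have $W^T\mathcal TW=\mathcal M_k(\mathcal D)$. Indeed, the blocks $Q_p^TAQ_q$ of $W^TAW$ lie in $\mathcal D$ by (3). Conversely, every $B=(B_{pq})\in\mathcal M_k(\mathcal D)$ equals $W^TAW$ for

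$$
A=WBW^T=\sum_{p,q}Q_pB_{pq}Q_q^T,
$$

and this $A$ lies in $\mathcal T$ by (3).

If $W$ is square, take $P=W$. Otherwise complete it to an orthogonal matrix $P=(W,W')$. By (4),

$$
P^TAP=\operatorname{diag}(W^TAW,\ W'^TAW')\qquad\text{for all }A\in\mathcal T.
$$

The algebra $P^T\mathcal TP$ contains $P^TEP=\operatorname{diag}(I,O)$, so the two blocks vary independently. The lemma follows with $\tilde{\mathcal T}=W'^T\mathcal TW'$. ∎

**Lemma 3.3.** *Let $\mathcal D$ be a \*-subalgebra of $\mathcal M_r(\mathbb R)$ with $\mathcal D^h=\mathbb RI$. Then $\mathcal D\sim\tilde\rho(\mathbb K)^{(m)}$ for some $\mathbb K\in\{\mathbb R,\mathbb C,\mathbb H\}$ and some $m\geq1$.*

*Proof:* (i) As a vector space, $\mathcal D$ is the direct sum of $\mathbb RI$ and $\mathcal D^{skew}$. For $U,V\in\mathcal D^{skew}$, the matrix $UV+VU$ is symmetric, hence scalar. Taking traces gives

$$
UV+VU=-2\langle U,V\rangle I,\qquad\text{where }\langle U,V\rangle=\operatorname{tr}(U^TV)/r.
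$$

So in $\mathcal D^{skew}$, having norm one means having square $-I$, and being orthogonal means anticommuting.

If $\dim\mathcal D^{skew}=0$, let $\mathbb K=\mathbb R$. If $\dim\mathcal D^{skew}=1$, let $\mathbb K=\mathbb C$ and take $U_1\in\mathcal D^{skew}$ of norm one. Otherwise let $\mathbb K=\mathbb H$, take orthonormal $U_1,U_2\in\mathcal D^{skew}$, and put $U_3=U_1U_2$.

In the last case $U_3$ is skew-symmetric, has square $-I$, and anticommutes with $U_1$ and $U_2$. Suppose that $V\in\mathcal D^{skew}$ is orthogonal to $U_1,U_2,U_3$. It anticommutes with $U_1$ and $U_2$, so it commutes with $U_3$. It also anticommutes with $U_3$, whence $U_3V=O$ and $V=O$. Thus $U_1,U_2,U_3$ form a basis of $\mathcal D^{skew}$.

In each case, sending $1,\mathbf i,\mathbf j,\mathbf k$ (those present in $\mathbb K$) to $I,U_1,U_2,U_3$ defines an algebra isomorphism $\sigma:\mathbb K\to\mathcal D$ with $\sigma(\bar h)=\sigma(h)^T$.

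(ii) Let $u\in\mathbb R^r$ be a unit vector. Since $\sigma(z)^T\sigma(z)=|z|^2I$, the map $z\mapsto\sigma(z)u$ is an isometry from $\mathbb K$ onto the invariant subspace $\mathcal Du$. It carries the basis (1) to an orthonormal basis of $\mathcal Du$. In that basis $\sigma(h)$ acts by the matrix $\tilde\rho(h)$, because $\sigma(h)\sigma(z)u=\sigma(hz)u$.

Since $\mathcal D$ is closed under transposition, the orthogonal complement of an invariant subspace is invariant. Choosing each new unit vector orthogonal to the subspaces already obtained, we therefore reach an orthogonal decomposition $\mathbb R^r=\mathcal Du_1\oplus\cdots\oplus\mathcal Du_m$. In the resulting orthonormal basis, $\sigma(h)$ becomes $\operatorname{diag}(\tilde\rho(h),\dots,\tilde\rho(h))$ for every $h\in\mathbb K$. ∎

**Lemma 3.4.** *The \*-subalgebra $\tilde\rho(\mathcal M_k(\mathbb K))$ is irreducible and simple.*

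*Proof:* If $y,z\in\mathbb K^k$ and $y\ne0$, the matrix $z\bar y^T/\|y\|^2$ sends $y$ to $z$. This proves irreducibility.

Let $e_{pq}$ denote the standard matrix units. Suppose that a two-sided ideal of $\mathcal M_k(\mathbb K)$ contains a matrix $B$ whose $(p,q)$ entry $b$ is nonzero. Then it contains $(hb^{-1}e_{sp})Be_{qt}=he_{st}$ for all $h\in\mathbb K$ and all $s,t$. So it is the whole algebra. ∎

*Proof of Theorem 3.1:* By Lemma 3.3 and (2), the summand $\mathcal M_k(\mathcal D)$ of Lemma 3.2 satisfies $\mathcal M_k(\mathcal D)\sim\tilde\rho(\mathcal M_k(\mathbb K))^{(m)}$. Induction on $n$, applied to $\tilde{\mathcal T}$ when it is present, gives

$$
\mathcal T\sim\tilde\rho(\mathcal M_{k_1}(\mathbb K_1))^{(m_1)}\oplus\cdots\oplus\tilde\rho(\mathcal M_{k_\ell}(\mathbb K_\ell))^{(m_\ell)}. \tag{5}
$$

The $j$th summand is isomorphic to $\mathcal M_{k_j}(\mathbb K_j)$, so it is simple by Lemma 3.4. This proves (A).

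Each summand of (5) gives a nonzero two-sided ideal. So if $\mathcal T$ is simple, then $\ell=1$. Hence (B) holds with $\mathcal T'=\tilde\rho(\mathcal M_{k_1}(\mathbb K_1))$, which is irreducible by Lemma 3.4.

The coordinates of each of the $m_1+\cdots+m_\ell$ diagonal blocks in (5) span a nonzero invariant subspace. So if $\mathcal T$ is irreducible, then $\ell=m_1=1$ and $n=k_1\dim_{\mathbb R}\mathbb K_1$. This proves (C). ∎

**Remark.** The complex case allows a direct comparison with [2, 11]. Let $\mathcal T$ be a complex subalgebra of $\mathcal M_n(\mathbb C)$ that contains $I$ and is closed under conjugate transposition. The proof of Lemma 3.2 applies unchanged, with conjugate transposes and unitary matrices. Now $\mathcal D^h=\mathbb RI$ forces $\mathcal D=\mathbb CI$. So that lemma and induction alone show that $\mathcal T$ is unitarily similar to a direct sum of algebras $\mathcal M_k(\mathbb CI_r)=\mathcal M_k(\mathbb C)\otimes I_r$, which is the theorem of [11].
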